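# Properly PAC-Learning DFA in Polynomial Time Takes Θ(√log n) Rounds of Queries, Assuming Pseudorandom Functions in NC¹

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcázar, Díaz, Gavaldà, and Watanabe (1994) proved that identifying an $n$-state deterministic finite automaton (dfa) with polynomially many processors takes $\Theta(n/\log n)$ parallel steps. They derived a PAC learner that asks its Membership queries in $O(n/\log n)$ rounds. This paper determines how many rounds a PAC learner needs if it must output a dfa, possibly with more than $n$ states. Let the length of the examples and the inverse error parameters be polynomial in $n$. We give a randomized polynomial-time learner that works under every distribution with $O(\sqrt{\log n})$ rounds, and that runs in time $O(\log^2 n)$ on a CRCW PRAM. If there are pseudorandom functions in $\mathrm{NC}^1$, this number of rounds is optimal up to a constant factor. If those functions are quasi-polynomially secure, the optimal number of rounds is $\Theta(\log n/\sqrt{\log Q})$ for every running time $Q$ between a fixed polynomial and $n^{\log n}$.

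## 1 Introduction

Finite automata are the standard example of a class for which asking questions pays off. Under cryptographic assumptions, they cannot be learned efficiently from random examples alone [KV94]. Angluin [Ang87] showed that they can be learned in Valiant's PAC model [Val84] once Membership queries are allowed. Her learner discovers states one at a time, and its questions depend on earlier answers. We ask how much of this interaction is necessary.

Bshouty and Cleve [BC92] studied parallel query learning for boolean formulas, and Balcázar, Díaz, Gavaldà, and Watanabe [BDGW94] did so for DFA. The latter authors proved a tight bound of $\Theta(n/\log n)$ on the parallel time of exact learning, and traced the obstacle to Equivalence queries. The PAC model has no such queries, so their lower bound does not apply to it. Their algorithm gives a PAC learner with $O(n/\log n)$ rounds of Membership queries, and we know of no better published bound.

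We show first that $O(\sqrt{\log n})$ rounds suffice in polynomial time, when the example length and the inverse error parameters are polynomial in $n$. The learner also runs in parallel time $O(\log^2 n)$, so the nearly linear barrier of exact learning disappears. It is *proper*, by which we mean that it outputs a dfa. This dfa has polynomial size but, unlike that of [BDGW94], it may be larger than the target.

We then prove that every polynomial-time proper learner needs $\Omega(\sqrt{\log n})$ rounds, if there are pseudorandom functions in $\mathrm{NC}^1$. Some assumption is needed, since if $\mathrm P=\mathrm{NP}$ a smallest dfa consistent with the examples can be found without queries. With quasi-polynomial security, the two bounds extend to a tight trade-off between time and rounds.

The square root has the same source in both proofs. The useful queries are obtained by splicing examples together, and the learner has to get through $\Theta(\log n)$ levels of a recursion. Getting through $s$ levels in one round takes about $s$ splices, each of which must be guessed among $2^{\Theta(s)}$ possibilities. The total, $2^{\Theta(s^2)}$, is polynomial exactly when $s=O(\sqrt{\log n})$.

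The closest earlier lower bound that we know is Fischlin's [Fis01]. He obtained a hierarchy of query rounds from one-way functions, for concept classes built for that purpose. Learners with few rounds are known for some other classes, such as shallow decision trees [BH19]. The techniques we borrow are credited in Sections 3 and 4.

## 2 Preliminaries

The alphabet $\Sigma$ is fixed, $\Lambda$ is the empty string, and logarithms are in base 2. For a string $x$ and $0\le a\le b\le |x|$, we write $x[a,b]$ for the string formed by letters $a+1,\ldots,b$.

The function $f:\Sigma^*\to\{0,1\}$ is the characteristic function of the target language. For a set $E$ of strings, $u\equiv_E u'$ means that $f(ue)=f(u'e)$ for all $e\in E$. Strings that lead to the same target state are equivalent, so $\equiv_E$ has at most as many classes as the target has states.

A learner receives $n$, $m$, and $\varepsilon,\delta\in(0,1/2]$. The target is a dfa with at most $n$ states. The learner may draw labeled examples from an unknown distribution on strings of length at most $m$, and may ask Membership queries about arbitrary strings. It is a *proper PAC learner* if, for every target and distribution, with probability at least $1-\delta$ it outputs the transition table of a dfa with error at most $\varepsilon$.

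A *round* is a set of Membership queries, all written down before any of them is answered. Examples may be drawn at any moment.

Our parallel machine is the CRCW PRAM, with the query mechanism of [BDGW94] and with processors that can draw random integers. A PRAM learner asks at most one round of queries per step.

A *pseudorandom function in* $\mathrm{NC}^1$ is a family of functions $F_K:\{0,1\}^\kappa\to\{0,1\}^\kappa$ with two properties:

- A random key $K$, together with a fan-in-two circuit of depth $O(\log\kappa)$ for $F_K$, can be generated in polynomial time.
- Every polynomial-size family of oracle circuits distinguishes $F_K$ from a random function with advantage less than $1/\kappa$, for all large $\kappa$.

The family is *quasi-polynomially secure* if the second property holds for size $\kappa^{O(\log\kappa)}$. Pseudorandom functions in $\mathrm{NC}^1$ follow from the decisional Diffie–Hellman assumption, and also from the hardness of factoring [NR04].

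## 3 The Optimal Algorithm

Our upper bound is the following. It needs no unproved assumption.

**Theorem 3.1.** Let $z=nm/(\varepsilon\delta)$. There is a randomized proper PAC learner for DFA that runs in time polynomial in $z$ and uses $O(\sqrt{\log z})$ rounds. With the same number of rounds, it can be implemented on a CRCW PRAM in time $O(\log^2 z)$ with a number of processors polynomial in $z$.

The main task is to find a dfa that agrees with a sample and is much smaller than it.

**Proposition 3.2.** Let $N=2^L$, where $L$ exceeds an absolute constant, and let $n,m\le N$. Let $s$ be an integer with $\sqrt L\le s\le L/24$. Given $N$ strings of length at most $m$, algorithm *SPLICE* below uses at most $2L/s+3$ rounds and time $2^{O(s^2)}$. With probability at least $1-1/N$, it outputs a dfa with at most $4nm^3\sqrt N$ states that agrees with $f$ on the given strings.

We first describe the difficulties. A dfa that reads an example repeatedly forgets the prefix read so far and keeps only a representative. As in [Ang87, RS93], such a replacement is justified by testing both strings against suffixes. But a representative followed by more of the example is a new string, which may need new tests and a new representative. Followed directly, this process uses a round for each new discovery.

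The algorithm therefore draws in advance a few random places where replacements may occur, and asks about all the strings that they could produce. Three things make this work.

First, replacements are scheduled by a binary counter, much like the checkpoints in [Ben89]. Then $2^{O(s)}$ consecutive replacements involve only strings with $O(s)$ splices.

Second, the random places are drawn within classes of prefixes that have looked alike so far. If the new tests leave a large part of a class together, that part can share a representative. If they break the class into small parts, the classes shrink, which can happen only a few times. Shrinking subproblems by random sampling is in the spirit of [CS89].

Third, this analysis requires the tests to be independent of the random places, although those places determine which tests are needed. We take the tests from many independent copies of the random choice. A leave-one-out argument, as in [HLW94], shows that they suffice.

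We now give the details. Pad the sample strings to length $m$ with a new letter $\#$. Give every target state a self-loop on $\#$, so that a query is answered by deleting this letter. Different members of the sample are regarded as distinct even if they are equal as strings.

Put $T=2^s$, and let $R$ be the least integer with $T^R\ge mN^{1/8}T^2$. For large $L$,

$$R\le 2L/s+3,\qquad T^R<mN^{1/8}T^3,\qquad 24L(R+1)\le T. \tag{1}$$

**(Sites, Cuts, and Gaps)**

A *site* is a pair $(x,t)$, where $x$ is in the sample and $0\le t\le m$. Its *position* is $t$. Every site is either *open* or a *cut*. A cut $(x,t)$ carries a string $rep(x,t)$ of length $t$, which never changes. Initially the only cuts are the sites $(x,0)$, with $rep(x,0)=\Lambda$.

For $t\ge1$, the *incoming string* of $(x,t)$ is

$$in(x,t)=rep(x,\tau)\,x[\tau,t],$$

where $(x,\tau)$ is the last cut of $x$ with $\tau<t$. It may change when cuts are added.

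A *gap* is a maximal run of consecutive open sites of one sample string. The open sites at each position are partitioned into *classes*, and each class $C$ has a *weight* $w(C)$. Initially each position $t\ge 1$ has one class, of weight $1/m$. The weight of a gap is the sum of the weights of the classes of its sites.

The algorithm also keeps a set $S$ of suffixes, initially $\{\Lambda\}$. It works in $R$ phases. Within a phase, the terms "open", "gap", "class", and "old cut", as well as $S$, refer to the start of that phase.

**(Markings and Walks)**

A *marking* is drawn as follows, independently for each class $C$. The class is *selected* with probability $\min(1,w(C))$. Independently of this, a list of $4LT^8$ sites is drawn from $C$, uniformly and with replacement. A site is *marked* if it is on the list of a selected class. The marking is *sparse* if every gap meets fewer than $T^2$ selected classes.

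A *walk with $j$ switches* consists of sample strings $y_0,\ldots,y_j$ and positions $t_0\le\cdots\le t_{j+1}$ such that:

- for $0\le i\le j$, every site $(y_i,t)$ with $t_i<t<t_{i+1}$ is open;
- for $1\le i\le j$, site $(y_{i-1},t_i)$ is marked and is in the same class as $(y_i,t_i)$.

The walk goes from $(y_0,t_0)$ to $(y_j,t_{j+1})$, and it *spells* the string

$$y_0[t_0,t_1]\;y_1[t_1,t_2]\cdots y_j[t_j,t_{j+1}].$$

For a marking $\mu$, let $V(\mu)$ be the set of strings spelled by walks with at most $2s$ switches. This set contains $\Lambda$.

A string is *$j$-reachable at* $(x,t)$ if it equals $rep(y_0,t_0)\,v$, where $v$ is spelled by a walk with at most $j$ switches from an old cut $(y_0,t_0)$ to $(x,t)$.

**(Algorithm *SPLICE*)**

> 1. initialize the cuts, classes, weights, and $S$;
> 2. **for** $\rho=1,\ldots,R$ **do**
> 3. &emsp; draw independent markings $\mu_0,\mu_1,\ldots,\mu_{N^3}$; **abort** unless all are sparse;
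> 4. &emsp; $E:=(V(\mu_1)\cup\cdots\cup V(\mu_{N^3}))\cdot S$; &ensp; $U:=$ the strings that are $2s$-reachable at some site under $\mu_0$;
> 5. &emsp; ask all strings in $U\cdot E$ as one round of Membership queries;
> 6. &emsp; **for** $t=1,\ldots,m$ **do** form groups at position $t$ and make cuts **od**;
> 7. &emsp; update the classes, weights, and $S$ **od**;
> 8. **if** an open site remains **then abort else** output the automaton of the cuts.
>
> Figure 1: Learning Algorithm *SPLICE*

From now on, "selected", "marked", and "reachable" refer to $\mu_0$. Three lines need explanation.

*Line 6, "form groups and make cuts".* Every old cut has *number* 0. The cuts made inside a gap during this phase have numbers $1,2,\ldots$ from left to right. The *level* of a number $i\ge1$, and of a cut with that number, is the largest $\ell$ such that $2^\ell$ divides $i$. The *counter* of an open site is the number of new cuts to its left in its gap.

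Two open sites at position $t$ are in the same *group* if they have the same class, the same counter, and $\equiv_E$-equivalent incoming strings.

A group is cut if it contains a marked site. Let $(y,t)$, the *leader*, be its first marked site. Let its counter be $i-1$, and let $\ell$ be the level of $i$. Let $(y,\tau)$ be cut number $i-2^\ell$ in the gap of the leader, or the old cut just before that gap if $i=2^\ell$. Every site $(x,t)$ in the group becomes a cut, with

$$rep(x,t)=rep(y,\tau)\,y[\tau,t]. \tag{2}$$

*Line 7, "update".* The groups that were not cut become the new classes. A group $G$ inside a class $C$ is *heavy* if $|G|\ge|C|/T^8$, and *light* otherwise. It receives weight $T\,w(C)$ if it is heavy, and $w(C)$ if it is light.

We also add to $S$ at most $n-1$ strings of $E$, so that $\equiv_S$ and $\equiv_E$ agree on the current incoming strings. This is possible because $S\subseteq E$ and $\equiv_E$ has at most $n$ classes.

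*Line 8, "the automaton of the cuts".* Each group that was cut, in any phase, is a state. The sites $(x,0)$ form the initial state. The state of $(x,t)$ goes to the state of $(x,t+1)$ on the letter $x[t,t+1]$. All other transitions go to a rejecting sink. The state of $(x,m)$ accepts if $f(x)=1$.

To remove the padding, a state at position $t$ is made accepting if $\#^{m-t}$ leads from it to an accepting state. The transitions on $\#$ are then deleted.

**(Correctness of *SPLICE*)**

We need five lemmas, which are proved in Appendix A. The first four concern a single phase, with everything before that phase fixed.

**Lemma 3.3.** A sparse marking has $2^{O(s^2)}$ walks with at most $2s$ switches. If $\mu_0$ is sparse, then every incoming string at the end of the phase is in $U$.

Thus line 5 supplies all the values of $f$ that lines 6 and 7 need.

**Lemma 3.4.** With probability at least $1-N^{-2}$,

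$$u\equiv_E u'\ \text{ implies }\ uv\equiv_S u'v\qquad\text{for all strings }u,u'\text{ and all }v\in V(\mu_0). \tag{3}$$

**Lemma 3.5.** If $\mu_0$ is sparse and (3) holds, then the incoming strings of each site before and after the phase are $\equiv_S$-equivalent.

**Lemma 3.6.** With probability at least $1-2N^{-2}$, either the phase aborts or every gap left after it weighs at most $4LT$ more than the gap that contained it.

**Lemma 3.7.** If *SPLICE* does not abort and (3) holds in every phase, then line 8 defines a dfa with at most $4nm^3\sqrt N$ states that agrees with $f$ on the sample.

**Proof of Proposition 3.2.** The number of rounds is at most $R$. The time is $2^{O(s^2)}$ by Lemma 3.3, since $N\le 2^{s^2}$.

Suppose that every gap weighs at most $4LT\rho$ at the start of phase $\rho$. This holds for $\rho=1$. By (1), this bound is at most $T^2/6$ for all $\rho\le R+1$.

The number of selected classes met by a gap is then a sum of independent indicators, with mean at most $T^2/6$. By the Chernoff bound, it reaches $T^2$ with probability at most $2^{-T^2}$. There are at most $N^2$ gaps and $N^3+1$ markings, so line 3 aborts with probability at most $N^{-2}$. By Lemmas 3.4 and 3.6, except with a further probability of $3N^{-2}$, condition (3) holds and the bound on the weights holds for $\rho+1$. The total failure probability over all phases is at most $4R/N^2\le1/N$.

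Suppose that no failure occurs and that some site is still open after phase $R$. Its classes are nested, and the first has $N$ elements. Its group was therefore light in at most $L/(8s)$ phases. Its final class has weight at least

$$T^{R-L/(8s)}/m\;=\;T^RN^{-1/8}/m\;\ge\;T^2.$$

This contradicts the bound $T^2/6$ on the weight of its gap. So no site remains open, and Lemma 3.7 applies. $\square$

**(Conclusion of proof)**

Let $N$ be the least power of two with $N\ge(cz)^8$, for a large constant $c$. Draw $N$ examples and run *SPLICE* with $s=\lceil\sqrt L\,\rceil$. This takes polynomial time and $O(\sqrt{\log z})$ rounds.

We bound the error by Occam's razor [BEHW87]. The output has at most $k=4nm^3\sqrt N\le4\varepsilon N^{7/8}$ states. Automata of this size accept at most $(2k^{|\Sigma|})^k\le e^{\varepsilon N/2}$ different languages. The probability that one with error above $\varepsilon$ agrees with the whole sample is at most $e^{\varepsilon N/2}e^{-\varepsilon N}\le\delta/2$. Also, *SPLICE* fails with probability at most $1/N\le\delta/2$.

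The PRAM implementation is given in Appendix B, which completes the proof of Theorem 3.1.

## 4 Lower Bound

We now show that the number of rounds cannot be reduced. Throughout this section $\Sigma=\{0,1\}$, $m=n$, and $\varepsilon=\delta=1/10$.

**Theorem 4.1.**

1. If there is a pseudorandom function in $\mathrm{NC}^1$, then every polynomial-time proper PAC learner for DFA uses $\Omega(\sqrt{\log n})$ rounds.
2. If there is a quasi-polynomially secure one, then every proper PAC learner running in time $Q$, where $n\le Q\le n^{\log n}$, uses $\Omega(\log n/\sqrt{\log Q})$ rounds.

Each example will contain an instance of a problem that small automata cannot solve, together with an encrypted solution. The target is small because it knows the key. It decrypts the solution many times, at the leaves of a binary tree, and one correct child is enough to make a node correct. A query therefore reveals something about a deep node only if it has been altered in many separate places. Secret parity tests make such queries hard to find.

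We borrow two devices. One is repeating an input so that an automaton can read it many times, due to Pitt and Warmuth [PW90]. The other is authenticating examples to restrict Membership queries, due to Angluin and Kharitonov [AK95]. We also use the following result of Kalyanasundaram and Schnitger [KS92] and Razborov [Raz92].

**Theorem 4.2.** Suppose that two players hold subsets of $\{1,\ldots,q\}$ that have at most one common element. Every public-coin protocol that decides whether the sets intersect, with error at most $1/3$, exchanges $\Omega(q)$ bits.

**(Parameters and Tokens)**

By Barrington's theorem [Bar89], each output bit of $F_K$ is computed by a width-5 branching program of length at most $\kappa^b$, for an integer constant $b$. These programs can be constructed in polynomial time. Put

$$d=\lfloor\log\kappa\rfloor,\qquad p=\kappa^{b+2},\qquad q=\kappa^{b+4}.$$

For $0\le j\le d$, let $g_j(y)=F_{K_j}(H_jy)$. The keys $K_j$ are independent. The $H_j$ are independent uniform matrices over $GF(2)$, with $\kappa$ rows and as many columns as the argument of $g_j$ below has bits.

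Each $g_j$ is pseudorandom, by the usual hashing argument. If $F_{K_j}$ is replaced by a random function, then $g_j$ behaves as a random function until two distinct queries collide under $H_j$. With $k$ queries, this has probability at most $k^22^{-\kappa}$.

An *instance* is a pair $A,B$ of subsets of $\{0,1\}\times\{1,\ldots,3q\}$ such that $|A\cap B|=1$ and each set has exactly $q$ elements in each of the two halves. The common element $c$ is the *witness*, and is written with $\lceil\log 6q\rceil$ bits. Sets are written as characteristic vectors. Define

$$y_d=(A,B,e),\qquad y_j=(y_{j+1},\,g_j(y_{j+1}))\quad\text{for }j=d-1,\ldots,0,$$

where $e$ is the exclusive-or of $c$ with the first $|c|$ bits of $g_d(A,B)$. The string $y_0$ is the *token* of the instance. The field $g_j(y_{j+1})$ is its *tag $j$*.

A *block* is any string as long as a token, and is divided into fields in the same way. Tag $j$ of a block is *correct* if it equals $g_j$ applied to the part of the block before it.

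**(The Target)**

Take a complete binary tree with root at depth 0 and leaves at depth $d$. An input consists of one *segment* of $p$ blocks for each node. Segments are arranged recursively in the order left subtree, node, right subtree. There are $P\le2\kappa p$ blocks in all, and inputs of any other length are rejected. We write $x_v$ for the part of the input that belongs to the subtree of $v$.

An automaton can evaluate $g_j$ while reading a segment of equal blocks. It spends one block on each instruction of a branching program, computing the parity that the instruction needs. It spends one more block per output bit to read the corresponding bit of the tag, or of $e$. If the blocks are not all equal, the same procedure still gives some result, and we use that result.

An inner node $v$ at depth $j$ *passes* if both of the following tests succeed.

- *Tag test.* The procedure above, run on the segment of $v$, reports that tag $j$ is correct.
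- *Parity tests.* For every $i$, the $i$th and $(i+1)$st blocks of $x_v$ have the same inner product over $GF(2)$ with a vector $a_{v,i}$. These vectors are uniform and independent, and are fixed as part of the target.

The *value* $val(v)$ is defined from the leaves up.

- At a leaf, it is the result of decrypting $e$ with $g_d$ on the segment of that leaf.
- At an inner node that does not pass, it is $\bot$.
- At an inner node that passes, take $A$ and $B$ from the first block of its segment. If the value of the left child is an element of $A\cap B$, then $val(v)$ is that value. Otherwise it is the value of the right child.

The target accepts if the value of the root is an element of $\{1\}\times\{1,\ldots,3q\}$.

**Lemma 4.3.** There is a constant $a$ such that the target is accepted by a dfa with at most $\kappa^a$ states, and its inputs have length at most $\kappa^a$.

**Proof.** The automaton stores its position in the input, a register for one value, and $O(1)$ bits for the current segment. For each node being evaluated, it stores a failure flag and two running parities, one for each boundary of the current block. These nodes lie on one path, so together they contribute a factor of at most $8^d\le\kappa^3$.

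When the left child of $v$ has been evaluated, the automaton checks its value against the next block. If the value is in $A\cap B$, the automaton keeps it, records the depth of $v$, and does not evaluate the right subtree. It only continues the tests of $v$ and of its ancestors. Otherwise the register is free to evaluate the right subtree. One register therefore suffices. $\square$

Given $n$, take $\kappa=\lfloor n^{1/a}\rfloor$, so that $d=\Theta(\log n)$. An example consists of $P$ copies of the token of a uniformly random instance. On an example, every inner node passes and every value is the witness. The label is thus the half that contains the witness.

**(Simulating the Teacher)**

Fix a learner with $r$ rounds and time $Q\ge n$, as in either part of the theorem. In both cases, the assumption covers circuits of size $Q^{O(1)}$. We enforce the bounds on time and rounds whatever answers the learner receives, and replace an invalid output by a one-state dfa.

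Let $s$ be the least integer with

$$2^{s(s+1)/2}\ge100\cdot Q\cdot2^d.$$

Then $s=O(\sqrt{\log Q})$. Both parts of the theorem follow if $rs>d$ for all large $n$. Assume for a contradiction that $rs\le d$ for infinitely many $n$, and consider only those $n$.

Draw $Q$ examples in advance, from which the learner's requests are served. A block is *$j$-genuine* if it begins with the string $y_j$ of one of these examples.

For $J\le d$, define a *truncated value* $val_J$ on the nodes of depth at most $J$. Let $v$ be at depth $J$. If $x_v$ consists of copies of one $J$-genuine block, then $val_J(v)$ is the witness of that block. Otherwise $val_J(v)=\bot$. At smaller depths, $val_J$ follows the same rules as $val$. Computing $val_J$ requires only the examples, the functions $g_j$ with $j<J$, and the vectors at depths less than $J$.

The following fact is immediate by induction from the bottom of the tree.

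**Fact 4.4.** If $v$ has depth $j\le J$ and $x_v$ consists of copies of one $j$-genuine block, then both $val(v)$ and $val_J(v)$ equal the witness of that block.

In the *simulated run*, the queries of round $\rho$ are answered using $val_{\rho s}$ in place of $val$.

**Lemma 4.5.** With probability at least $0.99-o(1)$ over the target, the examples, and the coins of the learner, all answers in the simulated run are correct.

**Proof.** Let $I_\rho$ be the set of depths $j$ with $(\rho-1)s\le j<\rho s$. Until the queries of round $\rho$ have been written, the simulated run does not use the vectors at these depths. It uses the functions $g_j$, $j\in I_\rho$, only to make the examples. We exclude two events.

A *forgery* occurs if, for some $\rho$ and $j\in I_\rho$, a query of round $\rho$ contains a block that is not $(j+1)$-genuine but has a correct tag $j$. Fix $j$. A circuit of size $Q^{O(1)}$ with an oracle for $g_j$ can make the examples, carry out the simulation up to these queries, and check for a forgery. With a random function as its oracle, it finds one with probability at most $Q2^{-\kappa}$. With $g_j$, it therefore finds one with probability at most $2/\kappa$, for large $\kappa$. Summing over $j$, a forgery has probability $o(1)$.

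A query $x$ of round $\rho$ is *lucky* if some node at depth $J=\rho s$ has the following property. For every $j\in I_\rho$, its ancestor $v_j$ at depth $j$ satisfies all its parity tests, although $x_{v_j}$ contains at least $J-j$ pairs of unequal adjacent blocks. The vectors at these depths are independent of $x$. Each test on an unequal pair therefore succeeds independently with probability $1/2$. So $x$ is lucky with probability at most

$$2^d\cdot2^{-(1+2+\cdots+s)}\le\frac1{100\,Q}.$$

The probability that any query is lucky is at most $1/100$.

Suppose now that there is no forgery, and that a query $x$ of round $\rho$ is answered incorrectly. We show that $x$ is lucky. Put $J=\rho s$, and call a node *bad* if $val$ and $val_J$ differ on it. The root is bad. A bad node at depth less than $J$ must pass, and must have a bad child. Hence there is a path $v_0,v_1,\ldots,v_J$ of bad nodes from the root.

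For $j\in I_\rho$, let the *flank* of $v_j$ consist of its segment together with the subtree of its child other than $v_{j+1}$. The flank is a contiguous sequence of blocks. We claim that they are not all equal.

Suppose that they all equal $w$. Since $v_j$ passes, tag $j$ of $w$ is correct. Since there is no forgery, $w$ is $(j+1)$-genuine. By Fact 4.4, the child in the flank has the witness $c$ of $w$ as its value, under both $val$ and $val_J$. If it is the left child, then $v_j$ takes the value $c$. If it is the right child, then either the left value is in $A\cap B=\{c\}$, or the right value is used. Again $v_j$ takes the value $c$. This holds for both $val$ and $val_J$, so $v_j$ is not bad, a contradiction.

The flanks of $v_j,\ldots,v_{J-1}$ are disjoint and lie in $x_{v_j}$. Each contains a pair of unequal adjacent blocks. All these nodes pass, so $x$ is lucky. $\square$

**(Conclusion of proof)**

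Let $M$ be the output of the learner, and test it on a fresh example. In the real run, $M$ predicts the label with probability at least $0.81$. By Lemma 4.5, in the simulated run it does so with probability at least $0.80-o(1)$.

The simulated run and the test use $g_d$ only to make examples. Replacing $g_d$ by a random function therefore changes this probability by $o(1)$. There are at least $2^q$ instances, so with probability $1-o(1)$ the test instance differs from all the earlier ones. Its field $e$ is then uniform and independent of $M$ and of the instance.

By averaging, we can fix $g_0,\ldots,g_{d-1}$ and a dfa $M$ with at most $Q$ states that has the following property. Take a random instance, an independent uniform $e$, and the tags computed from them. On $P$ copies of this block, $M$ names the half containing the witness with probability at least $2/3$.

We turn $M$ into a protocol for the problem of Theorem 4.2. Alice pads her set to size $q$ with elements of $\{q+1,\ldots,2q\}$, and Bob pads his with elements of $\{2q+1,\ldots,3q\}$. They apply a public random permutation, and place the two sets in a public random half $\beta$. In the other half they place a public random pair of disjoint sets of size $q$. This defines Alice's set $A$ and Bob's set $B$. They also choose $e$ publicly.

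For each $j<d$, Alice sends the contribution of $A$ to the product $H_jy_{j+1}$. This takes $d\kappa$ bits and lets Bob compute all the tags. The players then run $M$ on the $P$ blocks, passing its state twice per block. The total communication is

$$O(d\kappa+P\log Q)=O(\kappa^{b+3}\log^2\kappa)=o(q).$$

If the original sets intersect, then $(A,B)$ is a uniform instance with its witness in half $\beta$. So $M$ answers $\beta$ with probability at least $2/3$. If they are disjoint, the input of $M$ is independent of $\beta$, and $M$ answers $\beta$ with probability exactly $1/2$. A constant number of repetitions distinguishes the two cases. This contradicts Theorem 4.2 and proves Theorem 4.1. $\square$

The proof depends on the hypothesis being deterministic. On our distribution, a small nondeterministic automaton can guess the witness and check it. Theorem 4.1 says nothing about learners that may output such hypotheses.

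## 5 Time versus Rounds

Proposition 3.2 allows larger values of $s$ than Theorem 3.1 uses. With them, the two bounds match at every running time from polynomial to $n^{\log n}$.

**Corollary 5.1.** Assume that there is a quasi-polynomially secure pseudorandom function in $\mathrm{NC}^1$, and let $\Sigma=\{0,1\}$, $m=n$, and $\varepsilon=\delta=1/10$. There is a constant $c_0$ such that, for any given time bound $Q$ with $n^{c_0}\le Q\le n^{\log n}$, the least number of rounds of a proper PAC learner for DFA running in time $Q$ is

$$\Theta\!\left(\frac{\log n}{\sqrt{\log Q}}\right).$$

**Proof.** The lower bound is Theorem 4.1(2). For the upper bound, use the sample size of Theorem 3.1, so that $L=\Theta(\log n)$. Take $s=\lfloor\min(L/24,\ \gamma\sqrt{\log Q})\rfloor$. If the constant $\gamma$ is small enough, the time $2^{O(s^2)}$ is at most $Q$. If $c_0$ is large enough, then $s\ge\sqrt L$. The number of rounds is $O(L/s)$, as required. $\square$

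In particular, under this assumption, proper learning with any constant number of rounds takes time $n^{\Omega(\log n)}$.

We leave two questions open. One is whether $O(\sqrt{\log n})$ rounds still suffice in polynomial time when the hypothesis may have at most $n$ states. The other is the exact PRAM time, for which we have an upper bound of $O(\log^2n)$ and a conditional lower bound of $\Omega(\sqrt{\log n})$.

## References

[Ang87] D. Angluin, "Learning regular sets from queries and counterexamples", *Information and Computation*, Vol. 75, 1987, pp. 87–106.

[AK95] D. Angluin and M. Kharitonov, "When won't membership queries help?", *Journal of Computer and System Sciences*, Vol. 50, 1995, pp. 336–355.

[BDGW94] J.L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe, "An optimal parallel algorithm for learning DFA", in *Proc. Seventh Annual ACM Conference on Computational Learning Theory*, 1994.

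[Bar89] D.A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹", *Journal of Computer and System Sciences*, Vol. 38, 1989, pp. 150–164.

[Ben89] C.H. Bennett, "Time/space trade-offs for reversible computation", *SIAM Journal on Computing*, Vol. 18, 1989, pp. 766–776.

[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth, "Occam's razor", *Information Processing Letters*, Vol. 24, 1987, pp. 377–380.

[BC92] N.H. Bshouty and R. Cleve, "On the exact learning of formulas in parallel", in *Proc. 33rd Annual Symposium on Foundations of Computer Science*, 1992, pp. 513–522.

[BH19] N.H. Bshouty and C.A. Haddad-Zaknoon, "Adaptive exact learning of decision trees from membership queries", arXiv:1901.07750, 2019.

[CS89] K.L. Clarkson and P.W. Shor, "Applications of random sampling in computational geometry, II", *Discrete and Computational Geometry*, Vol. 4, 1989, pp. 387–421.

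[Fis01] M. Fischlin, "Cryptographic limitations on parallelizing membership and equivalence queries with applications to random-self-reductions", *Theoretical Computer Science*, Vol. 268, 2001, pp. 199–219.

[HLW94] D. Haussler, N. Littlestone, and M.K. Warmuth, "Predicting {0,1}-functions on randomly drawn points", *Information and Computation*, Vol. 115, 1994, pp. 248–292.

[KS92] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection", *SIAM Journal on Discrete Mathematics*, Vol. 5, 1992, pp. 545–557.

[KV94] M. Kearns and L.G. Valiant, "Cryptographic limitations on learning Boolean formulae and finite automata", *Journal of the ACM*, Vol. 41, 1994, pp. 67–95.

[NR04] M. Naor and O. Reingold, "Number-theoretic constructions of efficient pseudo-random functions", *Journal of the ACM*, Vol. 51, 2004, pp. 231–262.

[PW90] L. Pitt and M.K. Warmuth, "Prediction-preserving reducibility", *Journal of Computer and System Sciences*, Vol. 41, 1990, pp. 430–467.

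[Raz92] A.A. Razborov, "On the distributional complexity of disjointness", *Theoretical Computer Science*, Vol. 106, 1992, pp. 385–390.

[RS93] R.L. Rivest and R.E. Schapire, "Inference of finite automata using homing sequences", *Information and Computation*, Vol. 103, 1993, pp. 299–347.

[Val84] L.G. Valiant, "A theory of the learnable", *Communications of the ACM*, Vol. 27, 1984, pp. 1134–1142.

## Appendix A. Proofs of Lemmas 3.3 to 3.7

Let $b(i)$ be the number of ones in the binary expansion of $i$. We use the following facts.

**Fact A.1.** If $i$ has level $\ell$, then $b(i-2^\ell)=b(i)-1$, and every integer strictly between $i-2^\ell$ and $i$ has level less than $\ell$.

**Fact A.2.** Cuts are made only in selected classes. So if $\mu_0$ is sparse, all cut numbers and counters are less than $T^2=2^{2s}$.

**Proof of Lemma 3.3.** We count the walks backwards. There are at most $N(m+1)$ choices for the final site. Given $(y_i,t_{i+1})$ with $i\ge1$, the site $(y_i,t_i)$ lies in the gap that contains $(y_i,t_{i+1})$ or ends just before it. Its class is selected, so there are fewer than $T^2$ choices for $t_i$. There are then at most $4LT^8\le T^9$ choices for $y_{i-1}$. Finally, there are at most $m+1$ choices for $t_0$. The number of walks is at most

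$$(2s+1)\,N(m+1)^2\,T^{22s}=2^{O(s^2)}.$$

For the second statement, let $(x,\tau)$ be a cut with number $i$, and let $t\ge\tau$ be such that $x$ has no old cut strictly between $\tau$ and $t$. We show by induction on $i$ that $rep(x,\tau)\,x[\tau,t]$ is $b(i)$-reachable at $(x,t)$.

For $i=0$, take the walk along $x$ with no switches. For $i\ge1$, equation (2), Fact A.1, and the induction hypothesis show that $rep(x,\tau)$ is $(b(i)-1)$-reachable at the leader $(y,\tau)$. The leader is marked and is in the class of $(x,\tau)$. So the walk can switch to $x$ at $\tau$ and continue to $t$.

Every incoming string has this form, and $b(i)\le2s$ by Fact A.2. $\square$

**Proof of Lemma 3.4.** The sets $E_g=V(\mu_g)\cdot S$, for $0\le g\le N^3$, are independent and identically distributed. Call an index $g$ *essential* if $E_g$ distinguishes two states of the target that none of the other sets distinguishes.

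Add the sets one at a time, and consider the partition of the target states that they induce. Each essential index strictly refines it. Hence at most $n-1$ indices are essential. By symmetry, index 0 is essential with probability at most $(n-1)/(N^3+1)\le N^{-2}$. If it is not essential, then (3) holds. $\square$

**Proof of Lemma 3.5.** We first show that a replacement cannot be detected by a walk with few switches.

**Claim.** Let $(x,t)$ be a new cut of level $\ell$, and let $v$ be spelled by a walk from $(x,t)$ with at most $2s-\ell$ switches. Then $in(x,t)\,v\equiv_S rep(x,t)\,v$.

*Proof.* We use induction on $\ell$. Let $(y,t)$ be the leader. Its incoming string is $\equiv_E$-equivalent to that of $(x,t)$, so (3) gives

$$in(x,t)\,v\equiv_S in(y,t)\,v.$$

Let $\tau_0$ be the position $\tau$ in (2). Let $\tau_1<\cdots<\tau_h$ be the positions of the cuts of $y$ strictly between $\tau_0$ and $t$. By Fact A.1 they have levels less than $\ell$. In particular, $h=0$ if $\ell=0$. Put

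$$z_g=rep(y,\tau_g)\,y[\tau_g,t]\,v\qquad(0\le g\le h).$$

Then $z_h=in(y,t)\,v$ and $z_0=rep(x,t)\,v$.

Let $g\ge1$. There is a walk from $(y,\tau_g)$ that follows $y$ up to $t$, switches to $x$, and then spells $v$. This switch is allowed because $(y,t)$ is marked and is in the class of $(x,t)$. The walk has at most $2s-(\ell-1)$ switches, so the induction hypothesis applies to the cut $(y,\tau_g)$. It gives

$$z_g\equiv_S in(y,\tau_g)\,y[\tau_g,t]\,v=z_{g-1}.$$

Hence $z_h\equiv_S z_0$. $\square$ Claim

Now take any site $(x,t)$ with $t\ge1$. Let $\tau_0$ be the position of the last old cut of $x$ before $t$, and let $\tau_1<\cdots<\tau_h$ be those of the new cuts strictly between $\tau_0$ and $t$. For $g\ge 1$, apply the Claim at $(x,\tau_g)$ to the walk with no switches that spells $x[\tau_g,t]$. This is allowed by Fact A.2, and gives

$$rep(x,\tau_g)\,x[\tau_g,t]\equiv_S rep(x,\tau_{g-1})\,x[\tau_{g-1},t].$$

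The two ends of this chain are the new and the old incoming strings of $(x,t)$. $\square$

**Proof of Lemma 3.6.** Fix $\mu_1,\ldots,\mu_{N^3}$, and hence $E$. For the analysis, let lines 6 and 7 run with the true values of $f$, whether or not the markings are sparse. Reveal $\mu_0$ one position at a time. The groups at position $t$ are determined by the part of $\mu_0$ at smaller positions. They are therefore independent of the selections and lists at position $t$.

The list of a class misses a given heavy group in that class with probability at most $(1-T^{-8})^{4LT^8}\le N^{-4}$. There are at most $N^2$ groups. So with probability at least $1-N^{-2}$, every heavy group in a selected class is cut.

Next fix an open site $(x,a)$, and consider the sites $(x,t)$, $t\ge a$, of its gap. Let $C_t$ be the class of $(x,t)$. Put $\pi_t=\min(1,w(C_t))$ if the group of $(x,t)$ is heavy, and $\pi_t=0$ otherwise. Say that $t$ is a *hit* if this group is heavy and $C_t$ is selected. Given the earlier positions, $t$ is a hit with probability $\pi_t$.

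Let $Y_t=\exp(\pi_a+\cdots+\pi_t)$ if there is no hit among $a,\ldots,t$, and let $Y_t=0$ otherwise. Since $(1-\pi)e^{\pi}\le1$, this is a nonnegative supermartingale with initial value 1. The probability that it ever exceeds $e^{4L}$ is at most $e^{-4L}\le N^{-4}$. Take a union bound over $(x,a)$. With probability at least $1-N^{-2}$, every interval of a gap that has no hit satisfies $\sum\pi_t\le4L$.

Suppose that both events hold, and consider a gap left after the phase. It has no hit, since a hit would have become a cut. In particular, each of its sites in a heavy group has $\pi_t<1$, and so $\pi_t=w(C_t)$. These sites have total new weight at most $4LT$. Its other sites keep their weights. $\square$

**Proof of Lemma 3.7.** Let $S_\rho$ be the set $S$ after phase $\rho$. These sets are nested. By Lemma 3.5 applied to the later phases, the final incoming string of a site is $\equiv_{S_\rho}$-equivalent to its incoming string at the end of phase $\rho$. On the latter strings, $\equiv_{S_\rho}$ agrees with the relation $\equiv_E$ of phase $\rho$. Induction on $\rho$ now gives:

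> (†) Two sites at the same position, both open at the start of phase $\rho$, are in the same group of that phase if and only if they have the same counters in phases $1,\ldots,\rho$ and their final incoming strings are $\equiv_{S_\rho}$-equivalent.

We check that the transitions are well defined. Suppose that $(x,t)$ and $(y,t)$ belong to one state, which was cut in phase $\phi$. Take $\phi=0$ for the initial state. Suppose also that the next letters of $x$ and $y$ are equal. Since $rep(x,t)=rep(y,t)$, the sites $(x,t+1)$ and $(y,t+1)$ have the same final incoming string.

If $(x,t+1)$ is open at the start of phase $\rho$, then its counter in that phase is

- the counter of $(x,t)$, if $\rho<\phi$;
- the counter of $(x,t)$ plus one, if $\rho=\phi$;
- zero, if $\rho>\phi$.

The same holds for $y$. By (†), the two sites at position $t+1$ stay in the same group in every phase until they are cut together. So they belong to the same state.

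Acceptance is also well defined. Initially $in(x,m)=x$, and $\Lambda\in S$ throughout, so Lemma 3.5 gives $f(in(x,m))=f(x)$ after every phase. Sites in one group at position $m$ therefore have the same label. By construction, the automaton agrees with $f$ on the sample.

Finally we count the states. By (†), a group that was cut is determined by its position, its phase $\phi$, its $\phi$ counters, and the target state reached by the final incoming string of one of its sites. By Fact A.2 and (1), the number of such groups is at most

$$mn\sum_{\phi=1}^RT^{2\phi}\le2mn\,T^{2R}\le2nm^3N^{1/4}T^6\le2nm^3\sqrt N.$$

The last step uses $s\le L/24$. The initial state and the sink add two more. $\square$

## Appendix B. Parallel Complexity of *SPLICE*

Let $s=\lceil\sqrt L\,\rceil$, so that all the sets involved have polynomial size. The obstacle to a fast implementation is the loop in line 6, where one sample string may have to wait for another. We remove it by considering every history that a leader could have, not only its actual one.

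Let $U_t$ be the set of strings of length $t$ in $U$. It depends on $\mu_0$ only through positions up to $t$. Let $C$ be a class at position $t$, and let $u,p\in U_t$. By induction on $\ell<2s$, call $p$ an *$\ell$-shortcut for $u$ in $C$* if there are a marked site $(y,t)\in C$, positions $\tau_0<\cdots<\tau_h<t$ with $h\ge0$, and strings $p_g\in U_{\tau_g}$ such that:

- every site $(y,\tau)$ with $\tau_0<\tau\le t$ is open;
- for $1\le g\le h$, the string $p_g$ is an $\ell'$-shortcut for $p_{g-1}\,y[\tau_{g-1},\tau_g]$ in the class of $(y,\tau_g)$, for some $\ell'<\ell$;
- the string $p_h\,y[\tau_h,t]$ is in $U_t$ and is $\equiv_E$-equivalent to $u$;
- $p=p_0\,y[\tau_0,t]$.

The rule of line 6 is replaced by the following one. Let $(x,t)\in C$ have counter $i-1$, where $i<T^2$, and let $\ell$ be the level of $i$. The site is cut if $in(x,t)$ has an $\ell$-shortcut in $C$ that is $(b(i)-1)$-reachable at a marked site of $C$. The lexicographically first such shortcut becomes $rep(x,t)$. Groups are defined as before.

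Appendix A uses four properties of line 6, and the new rule has all of them.

1. The decision and the representative are the same throughout a group. They depend on $\mu_0$ only through positions up to $t$. Cuts occur only in selected classes.
2. The representative of cut number $i$ is $(b(i)-1)$-reachable at a marked site of the same class. This is what the induction in Lemma 3.3 needs.
3. The Claim in Lemma 3.5 holds. Indeed, under (3), if $p$ is an $\ell$-shortcut for $u$ in $C$, then $uv\equiv_S pv$ whenever $v$ is spelled by a walk from a site of $C$ with at most $2s-\ell$ switches. The proof is that of the Claim, with $z_g=p_g\,y[\tau_g,t]\,v$.
4. If $\mu_0$ is sparse, every group that contains a marked site $(y,t)$ is cut. The actual cuts of $y$ with numbers $i-2^\ell,\ldots,i-1$ show that the string in (2) is a shortcut of the required kind.

So the analysis of Section 3 applies unchanged, and it remains to bound the time.

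Given the shortcuts of levels below $\ell$, those of level $\ell$ are found by one transitive closure for each sample string $y$. The graph has the pairs $(\tau,p)$ with $p\in U_\tau$ as its nodes, and its edges are given by the first two conditions of the definition. Repeated squaring takes time $O(\log N)$ with polynomially many processors. All levels together take time $O(s\log N)$.

Once the shortcuts are known, each gap is processed independently of the others. Its processing follows a deterministic path through triples consisting of a position, a counter, and a string of $U$. Pointer jumping finds this path in time $O(\log N)$.

The walks are listed by extending them backwards $2s$ times, in time $O(s\log N)$. To update $S$, sort the distinct rows $(f(ue))_{e\in E}$ of the incoming strings $u$. For each two consecutive rows, take the first column in which they differ. These at most $n-1$ columns separate all the rows. The remaining operations, including line 8, are comparisons, sorting, prefix sums, and pointer jumping on data of polynomial size. They take time $O(\log N)$.

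A phase thus takes time $O(s\log N)$ and one round of queries. The total time is $O(Rs\log N)=O(\log^2N)=O(\log^2 z)$. $\square$
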